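# Exact Feature Recovery at All Stationary Points of the Compositional Kernel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruan, Liu and Jordan proved that stationary points of kernel ridge regression with learned coordinate weights discard Gaussian noise features. For $\ell_1$-type kernels, independent features and bounded weights, they also proved that main effects are retained. We determine when every stationary point has exactly the right support. Take the Laplace kernel and independent features, the relevant ones bounded and with bounded densities. For small ridge parameter $\lambda$, exact recovery holds if and only if the regression function has the merged-staircase property. No smoothness is needed for interactions of order $k\le3$. For $k\ge4$ we require approximation error $o(\lambda^{(k-3)/(k+1)})$, and this rate is sharp. The weights are unrestricted, and the noise features may have any nondegenerate laws of finite variance. For dependent features, we describe the limits of stationary predictors and deduce recovery of additive and generic signals. We also show that arbitrarily weak dependence can make global minimizers select noise.

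## 1 Introduction

A simple way to let a kernel method learn features is to optimize a weight for each input coordinate together with the predictor. Given $(X,Y)\in\mathbb R^d\times\mathbb R$ and a reproducing kernel Hilbert space (RKHS) $H$, this gives the objective
$$\mathcal J(\beta,\lambda)=\min_{g\in H}\ \mathbb E[(Y-g(\beta\circ X))^2]+\lambda\|g\|_H^2,\qquad\beta\in\mathbb R^d,\tag{1.1}$$
where $\circ$ is the coordinatewise product. Let $S_*$ be the smallest set with $\mathbb E[Y|X]=\mathbb E[Y|X_{S_*}]$; we assume it exists whenever it is mentioned.

Ruan, Liu and Jordan [1] proved three kinds of guarantee, all assuming that $X_{S_*}$ is independent of $X_{S_*^c}$. Global minimizers have support $S_*$ for small $\lambda$. Stationary points with a nonzero predictor discard Gaussian noise. Finally, for $\ell_1$-type kernels, mutually independent relevant features and small $\lambda$, stationary points in a fixed compact set retain every main effect. They retain an interacting feature if the weights of its partners are assumed to stay away from zero.

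This leaves two questions.

- **(P1)** When does every stationary point in $\mathbb R^d$ have support exactly $S_*$?
- **(P2)** What remains true for dependent features?

### 1.1 Overview of Main Results

- (*Exact Recovery Is Equivalent to a Merged Staircase*, Section 6.) Our main result, Theorem 4, answers (P1) for the Laplace kernel and independent features. The criterion is that the nonzero ANOVA components of $\mathbb E[Y|X]$ can be ordered so that each introduces at most one new feature. No upper or lower bound on the weights is assumed. Theorem 5 shows that the accompanying smoothness condition is sharp.

- (*Noise Need Not Be Gaussian*, Section 4.) For the Laplace kernel, $\mathcal J$ increases with the weight of any independent noise coordinate, for every $\lambda$ (Theorem 2). This gives an extension of the kind sought in [1, Remark 8].

- (*Recovery Survives Dependence*, Section 5.) For $\ell_1$-type kernels, limits of stationary predictors are projections onto hierarchical models that cannot be improved by adding one variable to their terms (Theorem 3). Corollary 2 contains the main-effect guarantee [1, Corollary 3]. It also covers unbounded weights, dependent features, and generic interactions of any order.

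- (*Noise Elimination Does Not Survive Dependence*, Section 3.) The independence assumption in the theorem on global minimizers cannot be dropped (Theorem 1). This answers a question in [1, Section 3.2.4].

As in [1], all results concern the population objective. Theorem 2 does not cover correlated noise or other kernels, so in those cases it complements [1, Theorem 8].

### 1.2 Related Work

- (*Landscapes of kernel feature selection.*) The closest work is [1]. Its precursor [2] proves recovery of main effects and hierarchical interactions by a gradient algorithm on a bounded feasible set, with finite-sample guarantees. On bounded sets, our statement for additive signals is a variant of the main-effect results there. The idea that noise weights have positive derivatives is the self-penalization of [3], proved for ridge regression along a flow started at zero. Theorem 2 is a global form of it. Li and Ruan [4] treat Gaussian noise for matrix weights.

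- (*Hierarchical learning.*) The staircase and merged-staircase properties were introduced for neural networks in [5, 6]. Zhu et al. [7] show that an iteratively reweighted kernel algorithm learns polynomials with such structure. These works analyze particular algorithms, whereas Theorem 4 concerns all stationary points of (1.1).

### 1.3 Technical Contributions

We start from the first variation formula of [1] and its use of the conditional negative definiteness of $|x-x'|$. The analysis there approximates $\lambda\,\partial_i\mathcal J$ with error $O(\sqrt\lambda)$. On bounded sets we obtain a one-sided error $O(\lambda)$. This precision matters because an interaction starts to be fitted when the product of its weights reaches order $\lambda$. It allows us to treat weights that tend to zero at unrelated rates. A separate argument handles weights that diverge.

We also use Stone's hierarchical models [8] and the anchored decomposition [9]. The positivity argument in Section 4 is a regularized analogue of the positivity of magnitude weights on the line [10].

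### 1.4 Notation

Throughout, $\mathbb EY=0$ and $\mathbb E[Y^2+\|X\|_2^2]<\infty$. Put $m(x)=\mathbb E[Y|X=x]$ and $\sigma^2=\mathbb E(Y-m(X))^2$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(\mathbb P_X)$. For $U\subset[d]=\{1,\dots,d\}$, the subspace of functions of $X_U$ is $L^2(X_U)$. We write $X_{-j}$ for $X$ without coordinate $j$, and $X'$ for an independent copy of $X$.

For a positive semidefinite kernel $G$, let
$$[u,w]_G=\mathbb E[u(X)w(X')G(X,X')],\qquad [u]_G^2=[u,u]_G.$$
For kernels or operators, $G\preceq G'$ means that $G'-G$ is positive semidefinite. Constants $c,C>0$ may change from line to line. They are independent of $\lambda$, and of $\beta$ in the region considered.

## 2 Preliminaries

### 2.1 Kernel Ridge Regression and First Variation

The objective is even in each $\beta_j$, so we take $\beta\ge0$. An *$\ell_1$-type kernel* is specified by a probability measure $\mu$ with compact support in $(0,\infty)$. Set
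$$K_\beta(x,x')=\int e^{-t\sum_j\beta_j|x_j-x_j'|}\mu(dt),\qquad \dot K_\beta(x,x')=\int t\,e^{-t\sum_j\beta_j|x_j-x_j'|}\mu(dt).$$
The space $H$ has kernel $K_{\mathbf 1}$. The *Laplace kernel* is the case $\mu=\delta_1$.

Let $f_{\beta,\lambda}$ be the minimizer in (1.1). We write
$$f(x)=f_{\beta,\lambda}(\beta\circ x),\qquad r=m-f,\qquad P=\lambda\|f_{\beta,\lambda}\|_H^2$$
for the predictor, the residual and the penalty. Let $T_\beta$ be the operator on $L^2$ with kernel $K_\beta$. The following facts come from [1, Lemmas 2–6, Theorems 1–2 and Example 6].

First, $H$ is dense in $L^2$, and
$$\lambda f=T_\beta r,\qquad \mathcal J=\sigma^2+\langle r,m\rangle,\qquad P=\langle r,f\rangle=\lambda^{-1}[r]_{K_\beta}^2.\tag{2.1}$$
In particular $r=\lambda(T_\beta+\lambda)^{-1}m$, and each of $\|r\|^2,\|f\|^2,P$ is at most $\|m\|^2$. We have $\mathcal J\le\mathbb EY^2$. Equality holds exactly when $f=0$, or equivalently when $\mathbb E[Y|X_{\operatorname{supp}\beta}]=0$. The residual is $L^2$-continuous in $\beta$, and a global minimizer exists if $X$ has a density.

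Second, the right partial derivatives are
$$\partial_j\mathcal J=\lambda^{-1}\,\mathbb E\big[r(X)r(X')\,|X_j-X_j'|\,\dot K_\beta(X,X')\big].\tag{2.2}$$
They are therefore continuous on $[0,\infty)^d$. A point is *stationary* if all its directional derivatives are nonnegative. Equivalently, $\partial_j\mathcal J\ge0$ for every $j$, with equality when $\beta_j>0$.

On the face $\{\operatorname{supp}\beta\subset A\}$, the objective coincides with that of the data $(X_A,Y)$.

### 2.2 Kernel Comparisons

We use standard RKHS facts [11]. The order $\preceq$ is preserved by products of positive semidefinite kernels. A function $h$ has squared norm at most $C$ in the RKHS of $G$ if and only if $h(x)h(x')\preceq CG$. In that case $\langle u,h\rangle^2\le C[u]_G^2$.

For $b>0$, the kernel $e^{-b|x-x'|}$ has spectral density $q_b(\omega)=b/(\pi(b^2+\omega^2))$. Its squared RKHS norm $\|h\|_{(b)}^2$, on $\mathbb R$ and on $[-M,M]$ respectively, is
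$$\frac1{2b}\int_{\mathbb R}(h'^2+b^2h^2),\qquad \frac1{2b}\int_{-M}^M(h'^2+b^2h^2)+\frac{h(-M)^2+h(M)^2}2.\tag{2.3}$$
We also use the Brownian kernel
$$\Gamma(x,x')=|x|+|x'|-|x-x'|=\int(e^{i\omega x}-1)(e^{-i\omega x'}-1)\frac{d\omega}{\pi\omega^2}.\tag{2.4}$$
The squared RKHS norm for $1+\Gamma$ is $h(0)^2+\frac12\int h'^2$. Since $q_b(\omega)\le b/(\pi\omega^2)$, the kernel
$$\Gamma^b(x,x')=e^{-b|x-x'|}-e^{-b|x|}-e^{-b|x'|}+1\quad\text{satisfies}\quad 0\preceq\Gamma^b\preceq b\Gamma.\tag{2.5}$$
Finally, for independent $\xi,\xi'$ uniform on $[-1,1]$,
$$\mathbb E|\xi-\xi'|=\tfrac23,\qquad\mathbb E[\xi|\xi-\xi'|]=0,\qquad\mathbb E[\xi\xi'|\xi-\xi'|]=-\tfrac2{15}.\tag{2.6}$$

## 3 Global Minimizers

We first show that noise elimination can fail for a nearly uniform design.

**Theorem 1.** *Use the Laplace kernel and fix $\varepsilon\in(0,1)$. There are a smooth density $p$ on $[-1,1]^2$ with $|4p-1|\le\varepsilon$ and a smooth response $Y=m(X_1)$ such that $S_*=\{1\}$, but for all small $\lambda$ every global minimizer has $\beta_2\ne0$.*

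*Proof.* For an integer $N\ge10$, let
$$\phi(x)=\sin(\pi Nx),\qquad p(x)=\tfrac14(1+\varepsilon\phi(x_1)x_2),\qquad m(x_1)=x_1+\phi(x_1)/N.$$
Then $X_1$ is uniform and $S_*=\{1\}$. Constants in this proof do not depend on $N$. We have $\operatorname{Var}Y\ge c$. On $[-1,1]$ we have $\|m\|_{(1)}\le C$, so $\min_\beta\mathcal J\le C\lambda$.

Suppose that $(b_n,0)$ is a global minimizer for a sequence $\lambda_n\to0$. Then $b_n>0$ for large $n$, and
$$\|m-f_n\|^2+\lambda_n\|f_n\|_{(b_n)}^2\le C\lambda_n.$$
Thus $f_n\to m$ in $L^2$. For large $n$ it follows that $\int f_n^2\ge c$ and, by the Poincaré inequality, $\int f_n'^2\ge c$. Now (2.3) gives $c\le b_n\le C$.

Along a subsequence, $b_n\to b$ and $f_n\to m$ weakly in $H^1[-1,1]$. The Euler–Lagrange equation and $\int m'\phi'=\pi^2N$ give
$$\frac{\langle r_n,\phi\rangle}{\lambda_n}=\langle f_n,\phi\rangle_{(b_n)}\longrightarrow\frac1{2b}\int_{-1}^1(m'\phi'+b^2m\phi)\ge cN-C.$$
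Write $K=K_{(b_n,0)}$. Since $\|1\|_{(b_n)}^2=1+b_n\le C$, we obtain $[\phi r_n]_K\ge cN\lambda_n$ when $N$ is large and $n$ is large depending on $N$. Also $[r_n]_K^2=\lambda_nP_n\le C\lambda_n^2$. Integrating out $X_2,X_2'$ in (2.2) with (2.6) yields
$$\lambda_n\partial_2\mathcal J=\tfrac23[r_n]_K^2-\tfrac2{15}\varepsilon^2[\phi r_n]_K^2\le(C-c\varepsilon^2N^2)\lambda_n^2.$$
For large $N$ this is negative, contradicting minimality. ∎

## 4 Stationary Points I: Irrelevant Feature Elimination

Under independence, a truncation argument can replace the Gaussian convolution identity used in [1].

**Theorem 2.** *Use the Laplace kernel. Suppose that $X_j$ is nonconstant and independent of $X_{-j}$, and that $m\in L^2(X_{-j})$. Then $\partial_j\mathcal J(\beta,\lambda)\ge0$ for all $\beta\ge0$ and $\lambda>0$. The inequality is strict whenever $\mathcal J(\beta,\lambda)<\mathbb EY^2$.*

*Proof.* Put $b=\beta_j$. By independence, $T_\beta=T_{-j}\otimes T_j$, where $T_j$ has kernel $e^{-b|x-x'|}$. Choose an orthonormal eigenbasis $(\varphi_n)$ of the compact operator $T_{-j}$, with eigenvalues $\alpha_n\ge0$. Writing $m=\sum_nc_n\varphi_n\otimes1$, we have
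$$r=\sum_nc_n\,\varphi_n\otimes\rho_n,\qquad\rho_n=\lambda(\alpha_nT_j+\lambda)^{-1}1.$$
The kernel $|x-x'|e^{-b|x-x'|}$ defines a bounded operator on $L^2(X_j)$. Hence (2.2) becomes
$$\lambda\,\partial_j\mathcal J=\sum_nc_n^2\alpha_n\,\mathbb E\big[\rho_n(X_j)\rho_n(X_j')\,|X_j-X_j'|\,e^{-b|X_j-X_j'|}\big].\tag{4.1}$$

We claim that the expectation is positive whenever $\alpha_n>0$. If $b=0$, then $\rho_n$ is a positive constant and the claim is clear.

Let $b>0$ and $t=\lambda/\alpha_n$. Then $\rho_n=1-h$, where $h$ is the unique minimizer over $H^1(\mathbb R)$ of
$$\mathbb E(1-h(X_j))^2+\frac t{2b}\int(h'^2+b^2h^2).$$
Replacing $h$ by $\min(h,1)$ increases neither term. Thus $h\le1$ everywhere, and $\nu=\rho_n\mathbb P_{X_j}$ is a nonnegative measure. It remains to rule out $\nu=\kappa\delta_{x_0}$ with $\kappa\ge0$.

In that case the Euler–Lagrange equation gives $h(x)=(\kappa/t)e^{-b|x-x_0|}$. Since $h(x_0)\le1$, we get $\rho_n>0$ away from $x_0$. This forces $X_j=x_0$ almost surely, a contradiction. The claim follows.

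Therefore (4.1) is nonnegative. It vanishes only if $c_n\alpha_n=0$ for all $n$, in which case $f=0$. ∎

**Corollary 1.** *Use the Laplace kernel. Suppose that the features outside $S_*$ are nonconstant, mutually independent, and jointly independent of $X_{S_*}$. For every $\lambda>0$, each stationary point with $\mathcal J<\mathbb EY^2$ has support in $S_*$.*

## 5 Stationary Points II: Relevant Feature Recovery

This section concerns all $\ell_1$-type kernels and assumes no independence. We consider stationary points in a region $\mathsf C$.

**Assumption 5.1.** Either (i) $\mathsf C$ is bounded, or (ii) $\mathsf C=\mathbb R^d$ and $X$ has a density $p(x)\le\prod_j\bar p_j(x_j)$, where each $\bar p_j\ge0$ is bounded and $\int(1+x^2)\bar p_j(x)\,dx<\infty$.

Case (ii) includes every nondegenerate Gaussian law and every bounded density with bounded support. For interactions we add a tail condition.

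**Assumption 5.2.** Either $X$ is bounded, or the kernel is Laplace and $\mathbb E[\|X\|_2Y^2]+\mathbb E\prod_j(1+|X_j|)<\infty$.

### 5.1 Saturated Hierarchies

**Definition 1.** A *hierarchy* is a nonempty family $\Delta$ of subsets of $[d]$ that is closed under taking subsets. Let $V_\Delta$ be the closure of $\sum_{U\in\Delta}L^2(X_U)$, and let $\Pi_\Delta$ be the orthogonal projection onto it. Put
$$\Delta^+=\Delta\cup\{U\cup\{i\}:U\in\Delta,\ i\in[d]\}.$$
We call $\Delta$ *saturated* if $m-\Pi_\Delta m\perp V_{\Delta^+}$.

The space of additive functions is $V_{\rm add}=V_{\{\emptyset\}^+}$. Along a sequence $(\beta^n,\lambda_n)$, all quantities are evaluated at the $n$th term.

**Theorem 3.** *Under Assumption 5.1, let $\lambda_n\to0$ and let $\beta^n\in\mathsf C$ be stationary for $\mathcal J(\cdot,\lambda_n)$.*

*(a) For every $h\in V_{\rm add}$, we have $\langle r_n,h\rangle\to0$.*

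*(b) If Assumption 5.2 also holds, there is a saturated hierarchy $\Delta$ such that, along a subsequence,*
$$\|f_n-\Pi_\Delta m\|\to0,\qquad P_n\to0,\qquad\bigcup_{U\in\Delta}U\subset\operatorname{supp}\beta^n.$$

### 5.2 Estimates for the Residual and the Predictor

To treat small and large weights together, define
$$a_j=\min(\beta_j,1),\qquad a_U=\prod_{j\in U}a_j,\qquad v=\prod_j\max(\beta_j,1),\qquad\eta=\lambda v.$$
The number $\eta$ is the effective ridge parameter for the rescaled kernel
$$L_\beta(x,x')=\prod_j\ell_{\beta_j}(x_j,x_j'),\qquad\ell_b(x,x')=\max(b,1)\,e^{-b|x-x'|}.$$
Write $[u]=[u]_{L_\beta}$. Set $\ell_b^\sharp=(1+\Gamma)\ell_b$ for $b\le1$, and $\ell_b^\sharp=\ell_b$ for $b>1$. Let $[u]_i$ be the seminorm obtained when the $i$th factor of $L_\beta$ is replaced by $\ell_{\beta_i}^\sharp$.

The ratio $q_{tb}/q_b$ lies between $t$ and $1/t$. Hence both $vK_\beta$ and $v\dot K_\beta$ lie between $cL_\beta$ and $CL_\beta$ in the order $\preceq$. By (2.1),
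$$[r]^2\le C\eta P,\qquad f(x)f(x')\preceq C(P/\eta)L_\beta(x,x').\tag{5.1}$$

Let $Z=\{j:\beta_j\le1\}$ and $\kappa=\prod_{j\notin Z}\ell_{\beta_j}$. For a weight function $\theta\ge0$, the arithmetic–geometric mean inequality gives
$$\mathbb E\big[|u\theta|(X)\,|u\theta|(X')\,\kappa(X,X')\big]\le\|u\|^2\sup_x\mathbb E[\theta(X')^2\kappa(x,X')].\tag{5.2}$$
The supremum is at most $C$ for $\theta=1$ and for $\theta=|x_i|$ with $i\in Z$. Under Assumption 5.2, the same holds for $\theta^2=\prod_{j\in U}|x_j|$ with $U\subset Z$. Indeed, $\kappa$ is bounded in case (i) of Assumption 5.1. In case (ii), integrate against $\prod_j\bar p_j$ and use $\int\ell_b(x,x')\,dx'=2$ for $b>1$. Since $0\le L_\beta\le\kappa$ pointwise, we get in particular $[u]\le C\|u\|$.

The first lemma shows that stationarity controls the residual in the stronger seminorms $[\cdot]_i$.

**Lemma 1.** *Under Assumption 5.1, let $\beta\in\mathsf C$ satisfy $\partial_i\mathcal J\ge0$. Then:*

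*(a) $[r]_i^2\le C[r]$;*

*(b) if $X$ is bounded, $[r]_i\le C[r]$;*

*(c) under Assumption 5.2, $[r]_i^2\le C\eta$.*

*Proof.* We know that $[r]\le C$ and $[r]^2\le C\eta$, which settles the case $\beta_i>1$. Let $\beta_i\le1$, $G=v\dot K_\beta$ and $\Gamma_i=\Gamma(x_i,x_i')$. Substituting (2.4) in (2.2) gives
$$[r]_{\Gamma_iG}^2\le2\,[\,|x_i|r,\,r\,]_G.\tag{5.3}$$
By (5.2), $[\,|x_i|r\,]_G\le C$. Cauchy–Schwarz proves (a).

If $|X_i|\le M$, then $|x_i|$ agrees on the support with $\min(|x_i|,M)$, whose squared norm for $1+\Gamma$ is $M$. Thus $y=[r]_{(1+\Gamma_i)G}$ satisfies $[\,|x_i|r\,]_G\le\sqrt M\,y$. By (5.3),
$$y^2\le[r]_G^2+2\sqrt M\,y\,[r]_G.$$
This proves (b), and also (c) for bounded $X$.

For the Laplace kernel, $G=L_\beta$, and (2.1) shows that the right side of (5.3) equals $2\eta\,\mathbb E[|X_i|\,r(X)f(X)]$. Pointwise, $rf=(m-f)f\le m^2/4$. Since $\mathbb E[|X_i|m(X)^2]<\infty$, part (c) follows. ∎

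**Lemma 2.** *Fix $U\subset[d]$ and $i\notin U$. Let $u_n$ be bounded in $L^2$. Suppose that, along a sequence of weights, $a_U>0$ and $[u_n]_i^2/a_U\to0$. Then $\langle u_n,h\rangle\to0$ for every $h\in L^2(X_{U\cup\{i\}})$.*

*Proof.* By linearity and density, take $h=\prod_{j\in U\cup\{i\}}h_j(x_j)$ with $h_j\in C_c^1(\mathbb R)$. For $\varepsilon\in(0,1)$, put
$$h^\varepsilon=h\prod_{j\notin U}e^{-\varepsilon a_j|x_j|}.$$
Then $\|h-h^\varepsilon\|\le C\varepsilon$ uniformly in the weights.

We bound the norm of each factor of $h^\varepsilon$ using (2.3). For $j\in U$, the squared norm of $h_j$ for $\ell_{\beta_j}$ is at most $C/a_j$. For every $j$, that of $e^{-\varepsilon a_j|x|}$ is at most $1/\varepsilon$, also when $\beta_j=0$. Finally, $h_ie^{-\varepsilon a_i|x|}$ has squared norm at most $C/\varepsilon$ for $\ell_{\beta_i}^\sharp$. For $\beta_i>1$ this follows from (2.3). For $\beta_i\le1$ it follows from $h_i(x)h_i(x')\preceq C(1+\Gamma)$.

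Multiplying these bounds gives $\langle u_n,h^\varepsilon\rangle^2\le C\varepsilon^{-d}[u_n]_i^2/a_U$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 3.** *Under Assumptions 5.1 and 5.2, every $\beta\in\mathsf C$ and every hierarchy $\Delta$ satisfy*
$$\|f-\Pi_\Delta f\|^2\le CP\max_{U\notin\Delta}a_U/\eta,$$
*where an empty maximum is zero.*

*Proof.* Let $R_j$ be the operator that sets $x_j=0$. Decompose
$$f=\sum_{U\supset Z^c}f^U,\qquad f^U=\prod_{j\in U\cap Z}(I-R_j)\prod_{j\notin U}R_j\,f\ \in L^2(X_U).$$
Apply these operators in both variables of the second inequality in (5.1):
$$f^U(x)f^U(x')\preceq C(P/\eta)\,\kappa(x,x')\prod_{j\in U\cap Z}\Gamma^{\beta_j}(x_j,x_j').$$
By (2.5), $|\Gamma^b(x,x')|\le2b\sqrt{|xx'|}$. Hence (5.2) gives $\langle f^U,u\rangle^2\le C(P/\eta)a_U\|u\|^2$ for all $u$. Therefore $\|f^U\|^2\le CPa_U/\eta$. Sum over $U\notin\Delta$. ∎

### 5.3 Control of Large Weights

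**Lemma 4.** *In the setting of Theorem 3, suppose that $\inf_n\eta_n>0$. Then $m\perp V_{\rm add}$, and along a subsequence $[r_n]\to0$ and $\|f_n\|\to0$.*

*Proof.* Since $v_n\to\infty$, we are in case (ii) of Assumption 5.1. Pass to a subsequence on which $1/\eta_n\to\tau<\infty$ and each $\beta_j^n$ converges in $[0,\infty]$. Fix $l$ with $\beta_l^n\to\infty$. Let $\mathcal T_n$ and $\mathcal D_n$ be the operators with kernels $vK_\beta$ and $\beta_l|x_l-x_l'|\,v\dot K_\beta$. We claim that they converge strongly to the same bounded operator $\mathcal T$.

Put $\bar p=\prod_j\bar p_j$. The map $\iota u=up/\sqrt{\bar p}$ is a contraction from $L^2$ to $L^2(dx)$, and
$$\mathcal T_n=\int\iota^*\Big(\bigotimes_jG_{j,n,t}\Big)\iota\ \mu(dt).$$
Here $G_{j,n,t}$ acts on $L^2(\mathbb R)$ with kernel
$$\sqrt{\bar p_j(x)}\,\max(\beta_j^n,1)e^{-t\beta_j^n|x-x'|}\sqrt{\bar p_j(x')}.$$
These operators are uniformly bounded.

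If $\beta_j^n$ has a finite limit, they converge in Hilbert–Schmidt norm. If $\beta_j^n\to\infty$, the middle factor is an approximate identity of mass $2/t$. They then converge strongly to multiplication by $2\bar p_j/t$.

To obtain $\mathcal D_n$, multiply the $l$th kernel by $t\beta_l^n|x-x'|$. The middle factor is again an approximate identity of mass $2/t$, because $\int|y|e^{-|y|}dy=\int e^{-|y|}dy$. Taking tensor products and integrating in $t$ proves the claim.

Consequently $r_n=(I+\mathcal T_n/\eta_n)^{-1}m$ converges in norm to $r_\infty=(I+\tau\mathcal T)^{-1}m$. For large $n$, stationarity gives
$$\langle r_n,\mathcal D_nr_n\rangle=\eta_n\beta_l^n\,\partial_l\mathcal J=0.$$
Hence $\langle r_n,\mathcal T_nr_n\rangle\to\langle r_\infty,\mathcal Tr_\infty\rangle=0$. This gives $[r_n]\to0$ and $f_n=\mathcal T_nr_n/\eta_n\to0$.

Thus $r_n\to m$. Lemma 1(a) and Lemma 2 with $U=\emptyset$ now give $m\perp L^2(X_i)$ for every $i$. ∎

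### 5.4 Proof of Theorem 3

(a) Every subsequence has a further subsequence on which $\eta_n$ tends to zero or is bounded below. By (5.1) or Lemma 4, respectively, we may arrange that $[r_n]\to0$. Apply Lemma 1(a) and Lemma 2 with $U=\emptyset$.

(b) If $\eta_n\not\to0$, Lemma 4 proves the assertion with $\Delta=\{\emptyset\}$. Suppose that $\eta_n\to0$. Pass to a subsequence on which each $a_j$ converges, $f_n\to f_\infty$ weakly, and $a_U/\eta_n\to\gamma_U\in[0,\infty]$ for every $U$. Define the hierarchies
$$\Delta=\{U:\gamma_U=\infty\},\qquad\Delta'=\{U:\gamma_U>0\}.$$
Each $U\in\Delta$ lies in $\operatorname{supp}\beta^n$ for large $n$. Lemmas 1(c) and 2 give $m-f_\infty\perp V_{\Delta^+}$. Lemma 3 gives $f_\infty\in V_{\Delta'}$.

The key observation is that $\Delta'\subset\Delta^+$. If $0<\gamma_U<\infty$, then $a_U\to0$, so $a_j\to0$ for some $j\in U$. It follows that $\gamma_{U\setminus\{j\}}=\infty$.

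Therefore $\langle m-f_\infty,f_\infty\rangle=0$. By (2.1),
$$P_n+\|f_n-f_\infty\|^2=\langle m,f_n\rangle-2\langle f_n,f_\infty\rangle+\|f_\infty\|^2\longrightarrow0.$$
For $U\notin\Delta$, the ratio $a_U/\eta_n$ is bounded. Since $P_n\to0$, a second use of Lemma 3 gives $f_\infty\in V_\Delta$. Hence $f_\infty=\Pi_\Delta m$, and $\Delta$ is saturated. ∎

### 5.5 Recovery under Dependence

**Corollary 2.** *Under Assumption 5.1, the following hold for all sufficiently small $\lambda$ and every stationary $\beta\in\mathsf C$.*

*(a) If $X_i$ is independent of $X_{-i}$ and $\mathbb E[Y|X_i]\ne0$, then $i\in\operatorname{supp}\beta$.*

*(b) If $m\in V_{\rm add}$, then $S_*\subset\operatorname{supp}\beta$.*

*(c) Suppose that Assumption 5.2 holds and that $X$ has a density bounded away from zero on some box. Fix $S\neq\emptyset$ and let $\mathcal M=\{u\in L^2(X_S):\mathbb Eu=0\}$. There is a finite union $\mathcal N$ of proper closed subspaces of $\mathcal M$, depending only on $S$ and the law of $X$, such that $S\subset\operatorname{supp}\beta$ whenever $m\in\mathcal M\setminus\mathcal N$.*

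*Proof.* In each case, apply Theorem 3 to a putative sequence of counterexamples with $\lambda_n\to0$.

(a) Let $h=\mathbb E[Y|X_i]$. If $\beta_i^n=0$, then $\langle r_n,h\rangle=\|h\|^2>0$, contradicting Theorem 3(a).

(b) We have
$$\|m-\mathbb E[Y|X_{\operatorname{supp}\beta^n}]\|^2\le\|r_n\|^2\le\langle r_n,m\rangle\to0.$$
The left side takes finitely many values, so it is eventually zero.

(c) For each hierarchy $\Delta$ with $S\notin\Delta$, let
$$\mathcal N_\Delta=\{u\in\mathcal M:u-\Pi_\Delta u\perp V_{\Delta^+}\}.$$
Let $\mathcal N$ be the union of these closed subspaces. If $m\notin\mathcal N$, every saturated hierarchy contains $S$, and Theorem 3(b) gives the conclusion.

To see that $\mathcal N_\Delta$ is proper, choose a minimal $W\subset S$ outside $\Delta$. Then $W\in\Delta^+$. Let $z$ be the center of the box. Take a bounded $h\in L^2(X_W)$ equal to $\prod_{j\in W}(x_j-z_j)$ on the box. The functional $u\mapsto\int_{\rm box}uh\,dx$ is continuous on $L^2$. It vanishes on $V_\Delta$ but not at $h-\mathbb Eh$. Hence $h-\mathbb Eh\in V_{\Delta^+}\setminus V_\Delta$, so $h-\mathbb Eh\in\mathcal M\setminus\mathcal N_\Delta$. ∎

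## 6 Stationary Points III: Exact Feature Set Identification

**Assumption 6.1.** The kernel is Laplace and $m\ne0$. The coordinates of $X$ are independent and nonconstant, and those in $S_*$ have bounded densities.

### 6.1 The Merged-Staircase Criterion

Write $m=\sum_Wm_W$ for the functional ANOVA decomposition. Thus $m_W\in L^2(X_W)$, and $m_W\perp L^2(X_U)$ unless $W\subset U$. Put
$$\mathcal F=\{W:m_W\ne0\},\qquad k=\max_{W\in\mathcal F}|W|.$$

**Definition 2.** A set $A\subset[d]$ is *closed* if $W\in\mathcal F$ and $|W\setminus A|\le1$ imply $W\subset A$. Equivalently, $\mathbb E[Y|X_{A\cup\{i\}}]=\mathbb E[Y|X_A]$ for every $i$. Intersections of closed sets are closed, so there is a smallest closed set $A_*\subset S_*$.

We have $A_*\ne\emptyset$ exactly when some feature has a main effect. We have $A_*=S_*$ exactly when $\mathcal F$ can be ordered so that each set adds at most one index to the union of its predecessors. This is the *merged-staircase property* of [6].

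Smoothness is measured by the approximation error
$$\mathcal E(\lambda)=\mathcal J(\mathbf 1_{S_*},\lambda)-\sigma^2,$$
where $\mathbf 1_{S_*}$ is the indicator vector of $S_*$. Our condition is
$$\mathcal E(\lambda)=o\big(\lambda^{(k-3)/(k+1)}\big)\qquad(\lambda\to0).\tag{6.1}$$
Since $H$ is dense in $L^2$, this is automatic for $k\le3$. It holds for every $k$ if $m$ is smooth and $X_{S_*}$ is bounded, since then $\mathcal E(\lambda)=O(\lambda)$.

**Theorem 4.** *Suppose that Assumption 6.1 holds.*

*(a) For every $\lambda>0$ there is a stationary point with support in $A_*$. If $A_*\ne\emptyset$, it can be chosen to be a local minimizer.*

*(b) Suppose that $X_{S_*}$ is bounded and (6.1) holds. If $A_*\ne\emptyset$, then for all small $\lambda$ every stationary point in $\mathbb R^d$ satisfies*
$$A_*\subset\operatorname{supp}\beta\subset S_*.$$

*Consequently, for bounded $X_{S_*}$ and under (6.1), every stationary point has support exactly $S_*$ for all small $\lambda$ if and only if $m$ has the merged-staircase property.*

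For example, let $X$ be uniform on $[-1,1]^d$ and let $\lambda$ be small. If $m=x_1+x_2+x_1x_2x_3$, every stationary point has support $\{1,2,3\}$. If $m=x_1+x_2x_3$, some local minimizer has support $\{1\}$. Higher-order local information therefore cannot repair the failure.

### 6.2 Lower Bounds on Relevant Weights

In this subsection, Assumption 6.1 holds, $S_*=[d]$, and $X\in[-M,M]^d$. Let $B_j(b)$ and $B_j^\sharp(b)$ be the operators on $L^2(X_j)$ with kernels $\ell_b$ and $\ell_b^\sharp$. Let $E_j$ integrate out $X_j$, and put $Q_j=I-E_j$. By (2.1),
$$\eta f=\Big(\bigotimes_jB_j(\beta_j)\Big)r,\qquad[r]^2=\eta P.$$
The following one-dimensional estimates are proved in the Appendix. We suppress the index $j$.

**Lemma 5.** *Let $b\ge0$, $a=\min(b,1)$, $B=B(b)$ and $B^\sharp=B^\sharp(b)$. Then:*

*(a) $cE\preceq B\preceq CI$ and $aB(1)\preceq B\preceq C\max(b,1)^2B(1)$;*

*(b) $QBQ\preceq CaB^\sharp$ and $\|QBQ\|\le Ca$;*

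*(c) $BQB\preceq Ca^2B^\sharp$.*

**Lemma 6.** *At every stationary point,*
$$P\le C\mathcal E(\eta),\qquad[r]_j^2\le C\eta\,\mathcal E(\eta),\qquad\|Q_jf\|^2\le Ca_j^2\,\mathcal E(\eta)/\eta.$$

*Proof.* Lemma 1(b) gives $[r]_j^2\le C\eta P$. Lemma 5(c), together with $B_l^2\preceq CB_l$ in the other coordinates, gives $\eta^2\|Q_jf\|^2\le Ca_j^2[r]_j^2$. It therefore suffices to prove the first bound.

By Lemma 5(a), $E_jB_jE_j\preceq CB_j$, so $[E_ju]\le C[u]$. By Lemmas 5(b) and 1(b), $[Q_jr]^2\le Ca_j[r]^2$.

For $\delta\in(0,1)$, let $D=\{j:a_j\le\delta\}$ and $\bar r=(\prod_{j\in D}E_j)r$. The difference $r-\bar r$ is a telescoping sum of terms $Q_jr$ with $j\in D$, each multiplied by some of the $E_l$. Thus $[r-\bar r]\le C\sqrt\delta\,[r]$, with $C$ independent of $\delta$. Fix $\delta$ so that this factor is at most $1/2$. Then
$$\langle r-\bar r,f\rangle\le[r-\bar r][r]/\eta\le P/2,$$
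and hence $P/2\le\langle\bar r,f\rangle$.

For $j\in D$, we have $E_jB_j(1)E_j\preceq CB_j(\beta_j)$. For $j\notin D$, we have $B_j(1)\preceq\delta^{-1}B_j(\beta_j)$. Taking tensor products gives $[\bar r]_{K_{\mathbf1}}^2\le C[r]^2=C\eta P$.

Choose $g\in H$ with $\|m-g\|^2+\eta\|g\|_H^2=\mathcal E(\eta)$. Since $f=m-r$ and $\langle\bar r,r\rangle=\|\bar r\|^2$,
$$\begin{aligned}P/2&\le\langle\bar r,m-g\rangle-\|\bar r\|^2+\langle\bar r,g\rangle\\&\le\tfrac14\|m-g\|^2+\|g\|_H[\bar r]_{K_{\mathbf1}}\le\tfrac14\mathcal E(\eta)+C\sqrt{\mathcal E(\eta)P}.\end{aligned}$$
This implies $P\le C\mathcal E(\eta)$. ∎

### 6.3 Proof of Theorem 4

(a) Let $\beta$ minimize $\mathcal J$ on the face $\{\operatorname{supp}\beta\subset A_*\}$. If $A_*\neq\emptyset$, a minimizer exists because $X_{A_*}$ has a density; otherwise $\beta=0$.

For $i\notin A_*$, closedness allows us to apply Theorem 2 to $(X_{A_*\cup\{i\}},Y)$. It gives $\partial_i\mathcal J\ge0$, so $\beta$ is stationary.

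If $A_*\ne\emptyset$, the minimum on the face is below $\mathbb EY^2$, and these derivatives are positive. By continuity they remain positive nearby. Setting the coordinates outside $A_*$ to zero therefore does not increase $\mathcal J$ near $\beta$. Since $\beta$ minimizes on the face, it is a local minimizer.

(b) **Step 1: removing noise.** Suppose that a stationary point has $f=0$. Then $r=m$ and $[r]=0$. Lemma 1(a) with $\mathsf C=\{\beta\}$ and Lemma 2 give $m\perp V_{\rm add}$, contradicting $A_*\ne\emptyset$. By Corollary 1, every stationary point is thus supported in $S_*$. We may assume that $S_*=[d]$.

**Step 2: detected features.** Take $\lambda_n\to0$ and stationary points $\beta^n$. Lemma 4 gives $\eta_n\to0$. Put $\mathcal E_n=\mathcal E(\eta_n)$ and
$$A=\{j:\liminf_n\|Q_jf_n\|>0\}.$$
By Lemma 6, for $j\in A$ and large $n$,
$$a_j^2\ge c\,\eta_n/\mathcal E_n>0.\tag{6.2}$$
It suffices to show that $A$ is closed. Then $A_*\subset A\subset\operatorname{supp}\beta^n$ for large $n$, so there is no sequence of counterexamples.

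**Step 3: closedness.** Let $W\in\mathcal F$ and $i\in W$, with $U=W\setminus\{i\}\subset A$. For $\eta\le1$ we have $\mathcal E(\eta)\ge\eta\mathcal E(1)$, so $\mathcal E_n/\eta_n$ is bounded below by a positive constant. Since $|U|\le k-1$, Lemma 6, (6.2) and (6.1) give
$$\frac{[r_n]_i^2}{a_U}\le C\eta_n\mathcal E_n\Big(\frac{\mathcal E_n}{\eta_n}\Big)^{(k-1)/2}=C\Big(\frac{\mathcal E_n}{\eta_n^{(k-3)/(k+1)}}\Big)^{(k+1)/2}\longrightarrow0.$$
Lemma 2 yields $\langle r_n,m_W\rangle\to0$. Therefore
$$\langle Q_if_n,m_W\rangle=\langle f_n,m_W\rangle\to\|m_W\|^2>0,$$
and $i\in A$. ∎

If each component builds on a single earlier one, neither smoothness nor bounded support is needed.

**Corollary 3.** *Suppose that Assumption 6.1 holds and $\mathbb E[\|X\|_2Y^2]<\infty$. Suppose that each relevant feature belongs to the last set of a chain $\emptyset=W_0,W_1,\dots,W_l$ with $W_t\in\mathcal F$ and $|W_t\setminus W_{t-1}|\le1$ for $t\ge1$. Then, for all small $\lambda$, every stationary point in $\mathbb R^d$ has support $S_*$.*

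*Proof.* Step 1 above reduces the problem to $S_*=[d]$. Assumptions 5.1(ii) and 5.2 then hold. By Theorem 3(b), it suffices to show that every saturated $\Delta$ contains all sets of each chain.

If $W_{t-1}\in\Delta$, then $W_t\in\Delta^+$. If $W_t\notin\Delta$, then $m_{W_t}\perp V_\Delta$, so $\langle m-\Pi_\Delta m,m_{W_t}\rangle=\|m_{W_t}\|^2>0$. This contradicts saturation. ∎

### 6.4 Sharpness of the Smoothness Condition

Rough components can push the weights of unrelated smooth features toward zero. An interaction among those features may then go undetected.

**Theorem 5.** *Use the Laplace kernel. Let $k\ge4$ and $s=(k-3)/(k+1)$, and let $X$ be uniform on $[-1,1]^{k+3}$. There is a merged-staircase function $m$ of order $k$ with $\mathcal E(\lambda)=O(\lambda^s)$ such that, for all small $\lambda$, some local minimizer misses a relevant feature. Thus $o$ cannot be replaced by $O$ in (6.1).*

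*Proof.* **Step 1: construction.** For $w\in L^2[-1,1]$, let $e_w(t)=t\langle w,(B(1)+t)^{-1}w\rangle$. The odd eigenfunctions of $B(1)$ are $\sin(\omega_nx)$, where $\tan\omega_n=-\omega_n$ and $\omega_n\asymp n$. Their eigenvalues are $(1+\omega_n^2)^{-1}$. Let $g$ have coefficients $n^{-s-1/2}$ in the normalized odd eigenfunctions. Then
$$e_g(t)\asymp\sum_nn^{-2s-1}\min(1,tn^2)\asymp\min(t,1)^s.$$
For $w(x)=x$, (2.3) gives $e_w(t)\le Ct$. Define $Y=m(X)$ by
$$u=\sum_{l=k+1}^{k+3}g(x_l),\qquad m_0=u+\sum_{j<k}x_j,\qquad m=m_0+\varepsilon x_1\cdots x_k.$$
This is a merged staircase of order $k$.

Write $\mathcal J_w$ and $P_w$ for the objective and the penalty with response $w(X)$. Coordinate reflections commute with $T_\beta$, and the summands of $m$ have distinct parities. Hence $\mathcal J$ and $P$ are additive over these summands.

If $w$ depends only on $x_l$, then Lemma 5(a) and the order-reversing property of inversion give
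$$e_w\big(c\eta/\max(\beta_l,1)^2\big)\le\mathcal J_w(\beta,\lambda)\le e_w(C\eta/a_l),\tag{6.3}$$
with the upper bound valid for $a_l>0$. Polynomials agree on the cube with elements of $H$, so $\mathcal E(\lambda)=O(\lambda^s)$.

Let $\beta$ minimize $\mathcal J_{m_0}$ on the face $\beta_k=0$. On this face, $T_\beta$ annihilates $x_1\cdots x_k$, so $\beta$ also minimizes $\mathcal J_m$ there. As in the proof of Theorem 4(a), it suffices to prove $\partial_k\mathcal J_m>0$. Below, $\lambda$ is small and constants do not depend on $\varepsilon$.

**Step 2: the penalty is large.** Comparison with unit weights on the face gives $\mathcal J_u(\beta,\lambda)\le\mathcal J_{m_0}(\beta,\lambda)\le C\lambda^s$. One of the three indices $l>k$ has $\max(\beta_l,1)\le v^{1/3}$. By (6.3),
$$\mathcal J_u(\beta,t)\ge c\min(tv^{1/3},1)^s\qquad(t>0).$$
Taking $t=\lambda$ shows that $v\le C$.

The function $t\mapsto\mathcal J_u(\beta,t)$ is an infimum of affine functions, and its derivative at $\lambda$ is $P_u/\lambda$. By concavity, for $1\le N\le1/\lambda$,
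$$c(N\lambda)^s\le\mathcal J_u(\beta,N\lambda)\le C\lambda^s+NP_u.$$
A large fixed $N$ gives $P_u\ge c\lambda^s$.

**Step 3: the partner weights are small.** Fix $j<k$ and put $b=\beta_j$. We have $b>0$, since otherwise $\mathcal J_{x_j}=1/3$. We quantify (4.1) for the response $u$.

For uniform $X_j$, the function $\rho=\rho_n=1-h$ from that proof is even and nonnegative, and
$$th(x)=\tfrac12\int_{-1}^1e^{-b|x-y|}\rho(y)\,dy.$$
Differentiating gives $\rho''=(b^2+b/t)\rho-b^2$ on $(-1,1)$ and $\rho'(1)=bh(1)>0$. Thus $\rho$ is a constant plus a positive multiple of a hyperbolic cosine, so it increases with $|x|$. Jensen's inequality and Chebyshev's association inequality give
$$\mathbb E[\rho(X_j)\rho(X_j')|X_j-X_j'|]\ge\mathbb E[\rho(X_j)|X_j|]\,\mathbb E\rho\ge\tfrac12(\mathbb E\rho)^2.$$
In the same expansion, $\lambda P_u\le\sum_nc_n^2\alpha_n(\mathbb E\rho_n)^2$. Therefore
$$\partial_j\mathcal J_u\ge\tfrac12e^{-2b}P_u\ge c\lambda^s.$$

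By Theorem 2, $\partial_j\mathcal J_{x_i}\ge0$ for $i\ne j$. Since $|b\,\partial_bq_b|\le q_b$, equations (2.1), (2.2) and (6.3) give
$$b\,|\partial_j\mathcal J_{x_j}|\le P_{x_j}\le\mathcal J_{x_j}\le C\lambda/b.$$
Hence $0=\partial_j\mathcal J_{m_0}\ge c\lambda^s-C\lambda/b^2$. We conclude that $\beta_j\le C\lambda^{(1-s)/2}$ for every $j<k$.

**Step 4: feature $k$ stays inactive.** The residual for $m$ is $r_0+\varepsilon x_1\cdots x_k$. Here $r_0$ is the residual for $m_0$, which does not depend on $x_k$. By (2.2) and (2.6),
$$\partial_k\mathcal J_m=\frac23P_{m_0}-\frac{2\varepsilon^2}{15\lambda}[x_1\cdots x_{k-1}]_{K_\beta}^2.$$
Lemma 5(b) and Step 3 bound the squared seminorm by
$$C\prod_{j<k}\beta_j\le C\lambda^{(1-s)(k-1)/2}=C\lambda^{1+s}.$$
Since $P_{m_0}\ge P_u$, we obtain $\partial_k\mathcal J_m\ge(c-C\varepsilon^2)\lambda^s$. This is positive for a small fixed $\varepsilon>0$. ∎

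**Remark 1.** In this example, all partners of feature $k$ have nonzero weights. Thus the hypothesis in [1, Corollary 4] that partners stay away from zero cannot simply be weakened to their being active.

## 7 Open Problems

- (*Dependent noise.*) Does Corollary 1 hold for an arbitrary noise vector independent of $X_{S_*}$? For finitely supported noise, the limit of $\langle1,(T+t)^{-1}1\rangle$ as $t\to0$, with $T$ the noise kernel operator, is the magnitude of a subset of $\ell_1$. Magnitude need not increase with scale for general metrics of negative type [12, 13].

- (*Unbounded designs.*) Corollary 3 covers independent Gaussian features. What is the sharp analogue of (6.1) for general merged staircases in that setting?

- (*Finite samples.*) How many observations are needed for Theorem 4 to hold for the empirical objective?

## Appendix: Proof of Lemma 5

All kernels are restricted to $[-M,M]$.

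(a) By (2.3), the constant function $1$ has squared norm $(1+Mb)/\max(b,1)\le1+M$ for $\ell_b$. This also holds for $b=0$. Thus $1\preceq C\ell_b$, which gives $cE\preceq B$. The bound $B\preceq CI$ follows from (5.2).

Comparing spectral densities gives $a\ell_1\preceq\ell_b$ for all $b$, and $\ell_b\preceq b^2\ell_1$ for $b\ge1$. For $0<b\le1$, combine (2.3) with $\int h^2\le C(h(M)^2+\int h'^2)$ to get $\|h\|_{(1)}\le C\|h\|_{(b)}$. Hence $\ell_b\preceq C\ell_1$. The case $b=0$ follows by continuity.

(b) If $b>1$, then $a=1$ and $B^\sharp=B$. By (a),
$$QBQ\preceq2B+2EBE\preceq CB\preceq CI.$$
Let $b\le1$. Since $Qu$ has mean zero, (2.5) gives
$$[Qu]_{\ell_b}^2=[Qu]_{\Gamma^b}^2\le b[Qu]_\Gamma^2\le2b\big([u]_\Gamma^2+(\mathbb Eu)^2[1]_\Gamma^2\big)\le Cb\,[u]_{1+\Gamma}^2.$$
The last expression is at most $Cb\|u\|^2$. It is also at most $Cb\langle u,B^\sharp u\rangle$, because $1\preceq C\ell_b$ implies $1+\Gamma\preceq C\ell_b^\sharp$.

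(c) If $b>1$, then $BQB\preceq B^2\preceq CB$. Let $b\le1$. Since $|1-B1|\le2Mb$, we have $\|QB1\|\le2Mb$. Using (b) and $cE\preceq B\preceq B^\sharp$,
$$\begin{aligned}\|QBu\|&\le\|QBQu\|+|\mathbb Eu|\,\|QB1\|\\&\le\|QBQ\|^{1/2}\langle u,QBQu\rangle^{1/2}+2Mb\,|\mathbb Eu|\le Cb\,\langle u,B^\sharp u\rangle^{1/2}.\end{aligned}$$
Squaring proves (c). ∎
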